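# Preconditioners independent of the regularization parameter for elliptic PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a single preconditioner, not depending on the regularization parameter $\beta$, can serve the optimality system of distributed Poisson control for all $\beta\in[\beta_0,1/2]$. We count GMRES iterations in exact arithmetic, with the residual measured in a $\beta$-scaled $L^2$ norm, for homogeneous boundary data and the worst desired state. For a fixed tolerance $\varepsilon\le 1/20$, small $\beta_0$ and sufficiently fine meshes, the best such preconditioner needs a number of iterations of exact order $\sqrt{\log(1/\beta_0)}$. The ratio of the constants in our upper and lower bounds tends to one as $\varepsilon\to0$. So no such preconditioner is robust, but the loss is far smaller than condition numbers suggest. A second, explicit block preconditioner needs $O(\log(1/\beta_0)\log(1/\varepsilon))$ iterations on every mesh and for every right-hand side. Both constructions use spectral information and are not proposed as practical solvers.

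## 1 Introduction

Let $\Omega\subset\mathbb R^D$, $D\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron. Given a desired state $u_*$ and a parameter $\beta>0$, the distributed Poisson control problem reads

$$\min_{u,f}\ \tfrac12\|u-u_*\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2\qquad\text{s.t.}\quad -\Delta u=f\ \text{ in }\Omega,\quad u=u_\partial\ \text{ on }\partial\Omega .$$

We discretize it by conforming $\mathbf P_1$ or $\mathbf Q_1$ elements on a shape-regular family of meshes with mesh size $h$. As in Rees, Dollar and Wathen [15], the optimality conditions are

$$\mathcal A_\beta x=\begin{pmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{pmatrix}\begin{pmatrix}f\\u\\\lambda\end{pmatrix}=\begin{pmatrix}0\\b\\d\end{pmatrix}=g. \tag{1}$$

The mass and stiffness matrices $M,K\in\mathbb R^{m\times m}$ are symmetric positive definite. The vectors $b$ and $d$ carry the desired state and the boundary data.

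Schöberl and Zulehner [16] and Pearson and Wathen [14] obtained preconditioners for this problem with spectral bounds independent of $h$ and $\beta$. They involve matrices such as $K+(2\beta)^{-1/2}M$, which change with $\beta$. Other preconditioners do not contain $\beta$ at all, and we call them *$\beta$-free*. Bai [3] introduced

$$\mathcal P_{BCD}=\begin{pmatrix}0&0&-M\\0&M&0\\-M&0&0\end{pmatrix},\qquad \mathcal P_{BCT}=\begin{pmatrix}0&0&-M\\0&M&K\\-M&K&0\end{pmatrix},$$

which are intended for very small $\beta$. Mirchi and Salkuyeh [11] proposed

$$\mathcal P_{MS}=\begin{pmatrix}0&K&0\\0&M&K\\-M&K&0\end{pmatrix}.$$

With exact inner solves, they reported at most 12 GMRES iterations over the whole range $10^{-10}\le\beta\le10^{-1}$. Their eigenvalue bound does not explain this, since the endpoints of their interval have a ratio of order $1/\beta$. This raises the question studied here: *can a $\beta$-free preconditioner be robust in $\beta$, and if not, how close can it come?*

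We measure a residual $r=(r_1;r_2;r_3)$ by

$$\|r\|_\beta^2=\frac1{2\beta}\,r_1^TM^{-1}r_1+r_2^TM^{-1}r_2+2\beta\,r_3^TM^{-1}r_3 . \tag{2}$$

The weights give the three terms the same physical dimension (compare [8]), and this norm controls the error uniformly in $h$ and $\beta$. The Euclidean norm used in [11] does not, as Section 4 shows.

Given $\beta_0\in(0,1/2]$ and $\varepsilon\in(0,1)$, we say that a preconditioner $\mathcal P$ *converges in $k$ steps* if

$$\min_{x\in\mathcal K_k(\mathcal P^{-1}\mathcal A_\beta,\ \mathcal P^{-1}g)}\|g-\mathcal A_\beta x\|_\beta\le\varepsilon\|g\|_\beta \tag{3}$$

for all $\beta\in[\beta_0,1/2]$ and all $g=(0;b;0)$. The left side is the residual of right-preconditioned GMRES in the inner product of (2), in exact arithmetic. The case $d\ne0$ reduces to this one by the initial guess $(0;K^{-1}d;0)$.

Let $k_h(\beta_0,\varepsilon)$ be the least $k$ for which some $\beta$-free preconditioner converges in $k$ steps. Every real nonsingular matrix is admitted. It may depend on $M$, $K$, $\beta_0$ and $\varepsilon$, but not on $\beta$ or $b$. Our main result, Theorem 4, states that for fixed $\varepsilon\le1/20$ and $\beta_0\to0$, on meshes that are fine enough for the given $\beta_0$,

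$$(1-o(1))\frac{\sqrt2}{\pi}\sqrt{\log\frac1{2\varepsilon}\,\log\frac1{\beta_0}}\ \le\ k_h(\beta_0,\varepsilon)\ \le\ (1+o(1))\frac{\sqrt2}{\pi}\sqrt{\log\frac4{\varepsilon}\,\log\frac1{\beta_0}} .$$

Theorem 5 gives a logarithmic upper bound with no restriction on the mesh or the right-hand side.

For shifted systems it has been observed that one shift-and-invert preconditioner does not serve a wide range of shifts, which led to methods with several preconditioners; see Bakhos et al. [4]. We know of no earlier lower bound on iteration counts that covers all fixed preconditioners. Nor do we know of a fixed preconditioner for (1) with a mesh-independent bound growing more slowly than a power of $1/\beta_0$.

Several of our tools are classical. Separable approximation of the kernel $1/(t+\sigma)$ and its relation to Zolotarev's problem are treated by Oseledets [13], Knizhnerman, Druskin and Zaslavsky [10], and Beckermann and Townsend [5]. Defining a matrix by prescribing its Krylov vectors is in the spirit of Greenbaum, Pták and Strakoš [7]. The new point is that, on fine meshes, $k$ steps with the best $\beta$-free preconditioner are essentially as good as a separable approximation with $k(k+1)/2$ terms.

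Section 2 contains the lower bound and Section 3 the two constructions. Section 4 returns to the experiments of [11], and Section 5 concludes.

## 2 The lower bound

Let $\kappa_1\le\dots\le\kappa_m$ be the eigenvalues of $M^{-1}K$, and let $\kappa_1^*\le\kappa_2^*\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$. We use two standard facts.

* **(F1)** We have $\kappa_j\ge\kappa_j^*$ for $j\le m$, and $\kappa_j\to\kappa_j^*$ for each fixed $j$ as $h\to0$ (see [6]).
* **(F2)** Weyl's law: $\#\{j:\kappa_j^*\le x\}\sim c_\Omega x^{D/2}$ as $x\to\infty$, with $c_\Omega>0$.

Throughout, we write

$$\sigma=2\beta,\qquad \omega_j=1/\kappa_j,\qquad t_j=\omega_j^2 .$$

Choose $\Phi$ with $\Phi^TM\Phi=I$ and $\Phi^TK\Phi=\operatorname{diag}(\kappa_j)$. Apply the congruence by $\operatorname{diag}(\Phi,\Phi,\Phi)$ to $\mathcal A_\beta$ and $\mathcal P$, and multiply each block of $g$ by $\Phi^T$. This does not depend on $\beta$ and preserves (3). Hence in the proofs of Sections 2 and 3 we take $M=I$ and $K$ diagonal. The system and the norm then split into $m$ *modes*, in each of which

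$$A=\begin{pmatrix}\sigma&0&-1\\0&1&\kappa\\-1&\kappa&0\end{pmatrix},\qquad \|r\|_\beta^2=\frac{r_1^2}{\sigma}+r_2^2+\sigma r_3^2 . \tag{4}$$

A preconditioner may couple the modes arbitrarily.

Scaling $A$ on both sides by $\operatorname{diag}(\sigma^{-1/2},1,\sigma^{1/2})$ gives a symmetric matrix with eigenvalues $1$ and $(1\pm\sqrt{5+4\sigma\kappa^2})/2$. So the error $e=A^{-1}r$ satisfies $\sigma e_1^2+e_2^2+e_3^2/\sigma\le3\|r\|_\beta^2$. For the state we need a stronger estimate.

**Lemma 1.** *Let $g=(0;b;0)$, $x=(f;u;\lambda)$ and $F=\operatorname{diag}\big(t_j/(t_j+\sigma)\big)$. Then*

$$\|F^{-1/2}(u-Fb)\|_2\le\sqrt2\,\|g-\mathcal A_\beta x\|_\beta .$$

*Proof.* In each mode the residual is $r=(\lambda-\sigma f,\ b-u-\kappa\lambda,\ f-\kappa u)^T$, so

$$b-(1+\sigma\kappa^2)u=\kappa r_1+r_2+\sigma\kappa r_3 .$$

By the Cauchy–Schwarz inequality, the square of the right side is at most $(1+2\sigma\kappa^2)\|r\|_\beta^2$. Divide by $1+\sigma\kappa^2=(t+\sigma)/t$ and sum over the modes. ∎

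The next lemma shows that the kernel $t/(t+\sigma)$, sampled on a geometric grid, keeps full rank under errors of the size that Lemma 1 allows.

**Lemma 2.** *Let $\eta,\sigma_1>0$, $\sigma_l=\sigma_1e^{\eta(l-1)}$ and $a_{lj}=\sigma_l/(\sigma_l+\sigma_j)$ for $1\le l,j\le n$. Suppose that*

$$\alpha(8+\eta)<2\sqrt2\,\pi\,e^{-\pi^2/\eta}. \tag{5}$$

*Then every $Y\in\mathbb R^{n\times n}$ with $|Y_{lj}-a_{lj}|\le\alpha\sqrt{a_{lj}}$ for all $l,j$ is nonsingular.*

*Proof.* Put $x=\eta(l-j)$, so that $a_{lj}=e^x/(1+e^x)$. Multiplying entry $(l,j)$ by $e^{-x/4}$ is a diagonal similarity. It turns $Y$ into $C+E$, where

$$C_{lj}=\frac{e^{3x/4}}{1+e^x},\qquad |E_{lj}|\le\frac{\alpha}{\sqrt{2\cosh(x/2)}}\le\alpha e^{-|x|/4}.$$

The absolute row and column sums of $E$ are at most $\alpha(1+8/\eta)$. Hence $\|E\|_2\le\alpha(8+\eta)/\eta$.

Let $\varphi$ be the even part of $e^{3x/4}/(1+e^x)$. Euler's integral $\int_{\mathbb R}e^{sx}(1+e^x)^{-1}dx=\pi/\sin\pi s$, with $s=\frac34-i\xi$, gives the Fourier transform

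$$\hat\varphi(\xi)=\operatorname{Re}\frac{\pi}{\sin\pi s}=\sqrt2\,\pi\,\frac{\cosh\pi\xi}{\cosh2\pi\xi}\ge\sqrt2\,\pi\,e^{-\pi|\xi|}.$$

For $y\in\mathbb R^n$, Fourier inversion yields

$$y^TCy=\frac1{2\pi}\int_{\mathbb R}\hat\varphi(\xi)\Big|\sum_l y_le^{i\eta l\xi}\Big|^2d\xi .$$

The squared sum has period $2\pi/\eta$ and mean $\|y\|_2^2$. For $0\le\xi\le2\pi/\eta$, the inequality of arithmetic and geometric means gives

$$\hat\varphi(\xi)+\hat\varphi(\xi-2\pi/\eta)\ge2\sqrt2\,\pi e^{-\pi^2/\eta}.$$

Keeping only these two periods of the integral, we obtain $y^TCy\ge2\sqrt2\,\pi\eta^{-1}e^{-\pi^2/\eta}\|y\|_2^2$. By (5), $y^T(C+E)y>0$ for $y\neq0$. ∎

GMRES chooses its polynomial after seeing $b$. For this reason the matrix $V$ in the next theorem may depend on $b$ as well as on $\beta$.

**Theorem 1.** *Fix $\varepsilon\in(0,1/20]$ and $\theta\in(0,1)$. For every sufficiently small $\beta_0$ there is $h_0>0$ such that the following holds for $h\le h_0$. Let $\mathcal V$ be a linear space of real $3m\times3m$ matrices. Suppose that for every $\beta\in[\beta_0,1/2]$ and every $g=(0;b;0)$, some $V\in\mathcal V$ satisfies $\|g-\mathcal A_\beta Vg\|_\beta\le\varepsilon\|g\|_\beta$. Then*

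$$\dim\mathcal V\ \ge\ L:=\frac{1-\theta}{\pi^2}\,\log\frac1{2\varepsilon}\,\log\frac1{\beta_0}.$$

*Proof.* Put $\eta=\pi^2/\log(1/(2\varepsilon))$. Then $e^{-\pi^2/\eta}=2\varepsilon$ and $8+\eta\le8+\pi^2/\log10<4\pi$, so (5) holds for $\alpha=\sqrt2\,\varepsilon$. Fix $\delta\in(0,\eta/2)$ so small that (5) also holds for

$$\alpha=\sqrt2\,\varepsilon e^{\delta/2}+e^\delta-1 .$$

Let $n=\lceil L\rceil$ and $\sigma_l=2\beta_0e^{\eta(l-1)}$ for $1\le l\le n$. For small $\beta_0$ we have $2\beta_0\le\sigma_l\le2\beta_0^{\theta}\le1$. The open intervals $I_l=(e^{-\delta}\sigma_l,e^\delta\sigma_l)$ are disjoint.

By (F2), the number of $j$ with $(\kappa_j^*)^{-2}\in(e^{-\delta}s,e^\delta s)$ is asymptotic to a positive multiple of $s^{-D/4}$ as $s\to0$. Since $n=O(\log(1/\beta_0))$, each $I_l$ contains at least $2n^2$ of these numbers, counted with multiplicity, once $\beta_0$ is small. By (F1), the same is true of the numbers $t_j$ once $h$ is small. Let $H_l\subset\mathbb R^m$ be the span of the coordinate vectors with $t_j\in I_l$.

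Suppose that $\dim\mathcal V<n$. Let $\mathcal U$ be the space of the $(2,2)$ blocks of the matrices in $\mathcal V$. These blocks map $b$ to the computed state. Choose unit vectors $b_l\in H_l$, one after another, so that

$$b_l^TUb_i=0\qquad\text{for all }U\in\mathcal U\text{ and all }i\ne l. \tag{6}$$

This is possible because each choice is subject to fewer than $2n^2$ homogeneous linear conditions.

Fix $j$ and take $\sigma=\sigma_j$ in Lemma 1. Put $F_l=b_l^TFb_l$. The derivative of $\log(t/(t+\sigma))$ with respect to $\log t$ lies in $(0,1)$, so

$$e^{-\delta}a_{lj}\le F_l\le e^{\delta}a_{lj}. \tag{7}$$

Let $w$ be a probability vector, and apply the hypothesis to the unit vector $b=\sum_l\sqrt{w_l}\,b_l$. By Lemma 1, some $U\in\mathcal U$ satisfies $\|F^{-1/2}(Ub-Fb)\|_2^2\le2\varepsilon^2$. The vectors $F^{1/2}b_l/\sqrt{F_l}$ are orthonormal. Bessel's inequality and (6) therefore give

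$$\sum_lw_l\,\frac{(b_l^TUb_l-F_l)^2}{F_l}\le2\varepsilon^2 .$$

The left side is convex in $U$ and linear in $w$, and $w$ ranges over a compact simplex. By the minimax theorem,

$$\inf_{U\in\mathcal U}\ \max_l\ \frac{|b_l^TUb_l-F_l|}{\sqrt{F_l}}\le\sqrt2\,\varepsilon .$$

This infimum is a distance to a subspace of $\mathbb R^n$, so it is attained at some $U_j$.

Set $Y_{lj}=b_l^TU_jb_l$. From (7) and $a_{lj}\le\sqrt{a_{lj}}$ we get $|Y_{lj}-a_{lj}|\le\alpha\sqrt{a_{lj}}$. By Lemma 2, $Y$ has rank $n$. But all its columns lie in the image of $\mathcal U$ under the linear map $U\mapsto(b_l^TUb_l)_l$, and $\dim\mathcal U<n$. This is a contradiction. ∎

**Corollary 1.** *Let $\varepsilon,\theta,\beta_0,h$ and $L$ be as in Theorem 1.*

*(a) If a $\beta$-free preconditioner converges in $k$ steps, then $k(k+1)/2\ge L$.*

*(b) Let $\mathcal P^{-1}=\sum_{i=1}^qc_i(\beta)\mathcal B_i$, with $\beta$-free matrices $\mathcal B_i$ and arbitrary real functions $c_i$. If $\mathcal P$ converges in $k$ steps, then $(k+1)^{q+1}\ge L$.*

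*Proof.* The Krylov space in (3) is spanned by the vectors $V_jg$, $1\le j\le k$, where $V_j=(\mathcal P^{-1}\mathcal A_\beta)^{j-1}\mathcal P^{-1}$. In case (a), $V_j$ is a polynomial in $\beta$ with at most $j$ matrix coefficients. In case (b), it is a polynomial in $\beta,c_1,\dots,c_q$, of degree below $j$ in $\beta$ and homogeneous of degree $j$ in the $c_i$. It then has at most $j(j+1)^{q-1}$ coefficients. Apply Theorem 1 to the span of all the coefficients. ∎

The corollary concerns the Krylov space only, so it also applies to MINRES, Chebyshev iteration and restarted GMRES. Part (b) covers all twelve preconditioners displayed in [11], because block substitution shows that their inverses are Laurent polynomials in $\beta$ of bounded degree. It still covers them if the inner solves are replaced by arbitrary $\beta$-free linear operators.

## 3 The new preconditioners

Condition numbers suggest that Corollary 1 is far from sharp. The matrix $\mathcal A_{\beta_0}^{-1}\mathcal A_{1/2}$ has the eigenvalues $1$ and $(t_j+1)/(t_j+2\beta_0)$. Hence every $\beta$-free $\mathcal P$ satisfies, in any fixed operator norm,

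$$\operatorname{cond}(\mathcal P^{-1}\mathcal A_{\beta_0})\,\operatorname{cond}(\mathcal P^{-1}\mathcal A_{1/2})\ge\frac{t_m+1}{t_m+2\beta_0}\longrightarrow\frac1{2\beta_0}\qquad(h\to0).$$

Nevertheless, part (a) gives the right order. The construction uses the following classical result.

**Theorem 2** (Zolotarev; see [1], and [5, Corollary 3.2 and the inequality after it] for the bound). *Let $0<t_-<t_+$ and $N\ge1$. There are $z_1,\dots,z_N\in[t_-,t_+]$ such that $\rho(z)=\prod_{i=1}^N(z-z_i)/(z+z_i)$ satisfies*

$$\max_{[t_-,t_+]}|\rho|^2\le4\exp\Big(-\frac{\pi^2N}{\log(4t_+/t_-)}\Big).$$

**Theorem 3.** *Let $M,K$ be symmetric positive definite, $\varepsilon\in(0,1)$ and $\beta_0\in(0,1/2]$. Put $t_-=\varepsilon^2\beta_0/2$, $t_+=\max\{1,t_1\}$ and $m_0=\#\{j:t_j\ge t_-\}$. If a positive integer $k$ satisfies*

$$N:=\frac{k(k+1)}2-1>\frac1{\pi^2}\log\frac4\varepsilon\,\log\frac{4t_+}{t_-}\qquad\text{and}\qquad m\ge m_0(N+1), \tag{8}$$

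*then some $\beta$-free preconditioner converges in $k$ steps.*

*Proof.* We call the modes $l\le m_0$ *low* and the modes $s>m_0$ *high*. The symbol $(\cdot,\cdot,\cdot)_j$ denotes a vector of $\mathbb R^{3m}$ supported in mode $j$. Put $g_j=(0,1,0)_j$, so that $g=\sum_jb_jg_j$ and $\|g\|_\beta=\|b\|_2$. Throughout, $\sigma\in[2\beta_0,1]\subset[t_-,t_+]$.

*Step 1: approximate solutions.* Take $\rho$ from Theorem 2. By (8), $Z:=\max_{[t_-,t_+]}|\rho|^2<\varepsilon$. For a low mode, let

$$x_l(\sigma)=\frac{1-\rho(\sigma)\rho(t_l)}{t_l+\sigma}\,(\omega_l,\ t_l,\ \sigma\omega_l)_l .$$

The scalar factor is the skeleton approximation of $1/(t_l+\sigma)$ used in [10, 13]. By (4),

$$g_l-\mathcal A_\beta x_l(\sigma)=\rho(\sigma)\rho(t_l)\,g_l,$$

and this residual has norm at most $Z$.

For a high mode, let $x_s=(0,t_s,\omega_s)_s$. The vector $\mathcal A_\beta x_s=(-\omega_s,1+t_s,\omega_s)_s$ does not depend on $\beta$, and

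$$\|g_s-\mathcal A_\beta x_s\|_\beta^2=\frac{t_s}\sigma+t_s^2+\sigma t_s\le\frac{3t_-}{2\beta_0}=\frac34\varepsilon^2 .$$

Different modes are orthogonal. So $\tilde x=\sum_lb_lx_l(\sigma)+\sum_sb_sx_s$ satisfies

$$\|g-\mathcal A_\beta\tilde x\|_\beta\le\varepsilon'\|b\|_2,\qquad \varepsilon'=\max\{Z,\tfrac{\sqrt3}2\varepsilon\}<\varepsilon. \tag{9}$$

*Step 2: splitting into $k$ polynomials.* Let $Q(z)=\prod_i(z+z_i)$. Then

$$1-\rho(\sigma)\rho(t)=\frac{Q(\sigma)Q(t)-Q(-\sigma)Q(-t)}{Q(\sigma)Q(t)},$$

and the numerator vanishes at $\sigma=-t$. Hence $Q(\sigma)x_l(\sigma)$ is a vector polynomial of degree at most $N$.

Since $N=2+3+\dots+k$, we can factor $Q=q_2q_3\cdots q_k$ with real $q_j$ of degree $j$. Divide $Qx_l$ by $q_k$ with remainder, then divide the quotient by $q_{k-1}$, and continue down to $q_2$. The last quotient is constant. This gives

$$x_l(\sigma)=\sum_{j=1}^kc_j(\sigma)\,v_{j,l}(\sigma),\qquad c_1=1,\quad c_j=\frac1{q_2\cdots q_j}\ \ (j\ge2). \tag{10}$$

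Here $v_{j,l}$ is a vector polynomial of degree at most $j-1$, supported in mode $l$. The functions $c_j$ are continuous on $[2\beta_0,1]$ and do not depend on $l$.

*Step 3: creating linear independence.* For a high mode $s$, let $\psi_s(r)$ be the sum of the first and third entries of $r$ in that mode. Put $y_s=(0,\omega_s,0)_s$ and $y_s'=(1,\omega_s,0)_s$. By (4),

$$\psi_s(\mathcal A_\beta y_s)=1,\qquad\psi_s(\mathcal A_\beta y'_s)=\sigma,\qquad\psi_s(\mathcal A_\beta x_s)=\psi_s(g_s)=0. \tag{11}$$

There are $m_0N$ triples $(j,i,l)$ with $1\le j<k$, $0\le i\le j$ and $1\le l\le m_0$. By (8), we can assign to each its own high mode $s(j,i,l)$. For $\delta>0$, set $v^\delta_{k,l}=v_{k,l}$ and

$$v_{j,l}^\delta(\sigma)=v_{j,l}(\sigma)+\delta\sum_{i=0}^{j-1}\sigma^iy_{s(j,i,l)}+\delta\,\sigma^{j-1}y'_{s(j,j,l)}\qquad(j<k).$$

These polynomials still have degree at most $j-1$. For $j<k$, define $\beta$-free vectors $w_{j,i,l}$ by

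$$\mathcal A_\beta v^\delta_{j,l}(\sigma)=\sum_{i=0}^j\sigma^iw_{j,i,l}.$$

By (11), $\psi_{s(j',i',l')}(w_{j,i,l})$ equals $\delta$ if the two triples coincide, and $0$ otherwise.

It follows that the vectors $w_{j,i,l}$, the vectors $\mathcal A_\beta x_s$ and the vectors $g_1,\dots,g_m$ are together linearly independent. Indeed, in a vanishing combination the functionals $\psi_s$ show that the coefficients of the $w_{j,i,l}$ are zero. The first entries of the high modes then show the same for the $\mathcal A_\beta x_s$, and only the independent vectors $g_j$ remain.

*Step 4: the preconditioner.* By independence, there is a $\beta$-free matrix $\mathcal B$ with

$$\mathcal Bg_l=v^\delta_{1,l},\qquad\mathcal Bg_s=x_s,\qquad\mathcal B(\mathcal A_\beta x_s)=0,$$

which maps $w_{j,i,l}$ to the coefficient of $\sigma^i$ in $v^\delta_{j+1,l}$. Then $\mathcal B\mathcal A_\beta v^\delta_{j,l}(\sigma)=v^\delta_{j+1,l}(\sigma)$ for all $\sigma$ and all $j<k$. By induction,

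$$(\mathcal B\mathcal A_\beta)^{j-1}\mathcal Bg_l=v_{j,l}^\delta(\sigma)\qquad(1\le j\le k).$$

For a high mode, $(\mathcal B\mathcal A_\beta)^{j-1}\mathcal Bg_s$ equals $x_s$ if $j=1$ and $0$ if $j>1$. Since $c_1=1$, equation (10) gives

$$x:=\sum_{j=1}^kc_j(\sigma)(\mathcal B\mathcal A_\beta)^{j-1}\mathcal Bg=\tilde x+O(\delta\|b\|_2),$$

uniformly in $\sigma\in[2\beta_0,1]$. By (9), we can fix $\delta$ so that the relative residual of $x$ is at most $(\varepsilon+\varepsilon')/2$ for all $\beta$ and $b$.

With the $c_j$ fixed, this residual depends continuously on $(\mathcal B,\sigma,b)$, and $(\sigma,b)$ may be restricted to the compact set $[2\beta_0,1]\times\{\|b\|_2=1\}$. So we can replace $\mathcal B$ by a nearby nonsingular matrix and keep the relative residual below $\varepsilon$. The inverse of that matrix is the required preconditioner. ∎

We can now state the main result.

**Theorem 4.** *Fix $\varepsilon\in(0,1/20]$ and $\theta\in(0,1)$. For every sufficiently small $\beta_0$ there is $h_0>0$ such that, for $h\le h_0$,*

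$$(1-\theta)\frac{\sqrt2}\pi\sqrt{\log\frac1{2\varepsilon}}\ \le\ \frac{k_h(\beta_0,\varepsilon)}{\sqrt{\log(1/\beta_0)}}\ \le\ (1+\theta)\frac{\sqrt2}\pi\sqrt{\log\frac4\varepsilon}.$$

*Proof.* Corollary 1(a) gives $k_h+1\ge\sqrt{2L}$. Since $\sqrt{1-\theta}>1-\theta$ and $L\to\infty$, the lower bound follows for small $\beta_0$.

For the upper bound, (F1) gives $t_1\le(\kappa_1^*)^{-2}$. So $\log(4t_+/t_-)=\log(1/\beta_0)+O(1)$, uniformly in $h$. The least $k$ satisfying the first condition in (8) therefore obeys the stated bound for small $\beta_0$. Also by (F1), $m_0\le\#\{j:\kappa_j^*\le t_-^{-1/2}\}$, which does not depend on $h$. Since $m\to\infty$, the second condition in (8) holds for small $h$. ∎

For the tolerance $\varepsilon=10^{-6}$, the two limiting constants are about $1.63$ and $1.76$.

The preconditioner of Theorem 3 uses the high modes as work space, which is why it needs a fine mesh. We next give one that does not couple the modes and works on every mesh.

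Let $J\ge0$ be the least integer with $\beta_0(3/2)^J>t_1$. Define the levels $\tau_0=0$ and $\tau_i=\beta_0(3/2)^{i-1}$ for $1\le i\le J$, and let $\tau(t)$ be the largest level not exceeding $t$. Let $\Theta=\tau\big((K^{-1}M)^2\big)$, the matrix obtained by rounding the eigenvalues $t_j$ down to these levels. For $\gamma>0$, the vector $(f;u;\lambda)=\mathcal P_\gamma^{-1}(r_1;r_2;r_3)$ is defined as follows.

1. Set $f=\gamma\big[M^{-1}r_1+\Theta M^{-1}(KM^{-1}r_2-r_3)\big]$.
2. Solve $Ku=Mf+r_3$.
3. Solve $K\lambda=r_2-MK^{-1}r_3$.

This map is $\beta$-free. It is nonsingular, because $f=u=\lambda=0$ forces $r_3=0$, then $r_2=0$, and then $r_1=0$.

The proof of the next theorem shows that a large $\gamma$ acts as a deflation in the sense of Nicolaides [12]. It creates $J+1$ tight clusters of outlying eigenvalues, which we treat by the usual device of placing roots on them (see [2]).

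**Theorem 5.** *Let $M,K$ be symmetric positive definite, $\varepsilon\in(0,1)$, $\beta_0\in(0,1/2]$ and $\ell=\lceil\log_2(2/\varepsilon)\rceil$. If $\gamma$ is large enough, depending on $M$, $K$, $\beta_0$ and $\varepsilon$, then $\mathcal P_\gamma$ satisfies (3) with*

$$k=\ell+(\ell+1)(J+1)$$

*for every $\beta\in[\beta_0,1/2]$ and every $g\in\mathbb R^{3m}$.*

*Proof.* The polynomial

$$p(z)=(1-z)^\ell\prod_{i=0}^J\Big(1-\frac z{\gamma(\sigma+\tau_i)}\Big)^{\ell+1}$$

has degree $k$, and $p(0)=1$. It suffices to show in each mode that $p(H)$ has norm at most $\varepsilon$, where $H$ is the block of $\mathcal A_\beta\mathcal P_\gamma^{-1}$ in that mode.

Fix a mode, and put $\tau=\tau(t)$, $\nu=\sigma+\tau$ and $\mu=(\sigma+t)/\nu$. Either $\tau=0$ and $t<\beta_0\le\sigma/2$, or $\tau\le t<\frac32\tau$. In both cases $1\le\mu\le3/2$. The block of $\mathcal P_\gamma^{-1}$ is $B_0+\gamma vw^T$, where

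$$B_0=\begin{pmatrix}0&0&0\\0&0&\omega\\0&\omega&-t\end{pmatrix},\qquad v=\begin{pmatrix}1\\\omega\\0\end{pmatrix},\qquad w=\begin{pmatrix}1\\\tau\kappa\\-\tau\end{pmatrix}.$$

Thus $H=H_0+\gamma aw^T$, with

$$H_0=AB_0=I-e_1\zeta^T,\qquad\zeta^T=(1,\omega,-t),\qquad a=Av=(\sigma,\omega,0)^T.$$

Here $e_1=(1,0,0)^T$. Note that $w^Ta=\nu$ and $\zeta^Ta=\sigma+t$.

Let $\Pi=I-aw^T/\nu$. The number $\nu\ge2\beta_0$ is a simple eigenvalue of $aw^T$. Apply the perturbation theory of simple eigenvalues [9, Ch. II] to $H/\gamma=aw^T+\gamma^{-1}H_0$. It shows that $H$ has a simple eigenvalue $\Lambda=\gamma\nu+O(1)$, whose complementary spectral projector is $\Pi_\gamma=\Pi+O(\gamma^{-1})$. These estimates are uniform for $\sigma\in[2\beta_0,1]$.

Since $\Pi a=0$ and $w^T\Pi=0$, both $\Pi_\gamma a$ and $w^T\Pi_\gamma$ are $O(\gamma^{-1})$. Hence

$$H\Pi_\gamma=\Pi_\gamma H\Pi_\gamma=\Pi H_0\Pi+O(\gamma^{-1}).$$

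In $p(\Lambda)$, the factor $(1-\Lambda)^\ell$ is $O(\gamma^\ell)$, the factor with $\tau_i=\tau$ is $O(\gamma^{-\ell-1})$, and the others are bounded. So $p(\Lambda)=O(\gamma^{-1})$. Therefore, uniformly in $\sigma$ as $\gamma\to\infty$,

$$p(H)=p(\Lambda)(I-\Pi_\gamma)+p(H\Pi_\gamma)\Pi_\gamma\ \longrightarrow\ (I-\Pi H_0\Pi)^\ell\,\Pi=(\Pi e_1\zeta^T\Pi)^\ell .$$

Using $t-\mu\tau=\sigma(\mu-1)$, we find

$$\Pi e_1=\frac1\nu(\tau,-\omega,0)^T,\qquad\zeta^T\Pi=\zeta^T-\mu w^T=(1-\mu)\,y^T,\qquad y^T=(1,-\sigma\kappa,\sigma).$$

Since $y^T\Pi e_1=1$, the limit equals $(1-\mu)^\ell\,\Pi e_1y^T$.

Because $\tau\le t$, we have $\|\Pi e_1\|_\beta^2=(\tau^2/\sigma+t)/\nu^2\le t/(\sigma\nu)$. The squared dual norm of $y^T$ is $2\sigma+\sigma^2/t$. The product of these two numbers is at most $(2t+\sigma)/\nu\le2\mu\le3$. So the limit has norm at most $\sqrt3\cdot2^{-\ell}<\varepsilon$. There are finitely many modes, so the claim holds for all large $\gamma$. ∎

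By (F1), $J=O(\log(1/\beta_0))$ uniformly in $h$. For $\varepsilon\le1/2$, Theorem 5 therefore gives $O(\log(1/\beta_0)\log(1/\varepsilon))$ iterations on every mesh.

## 4 The published numerical experiments

We report no new computations. We show that the small counts in [11] are compatible with Corollary 1, because the stopping test used there does not control the error.

The test problem of [11] uses $\mathbf Q_1$ elements on the unit square, a bounded desired state, and nonnegative boundary data that are at least $1/4$ on a fixed boundary segment. GMRES starts from zero and stops when the Euclidean residual has dropped by a factor of $10^6$. Block substitution gives

$$\mathcal P_{MS}^{-1}g=\begin{pmatrix}-M^{-1}d\\0\\K^{-1}b\end{pmatrix},\qquad g-\mathcal A_\beta\mathcal P_{MS}^{-1}g=\begin{pmatrix}MK^{-1}b+2\beta d\\0\\0\end{pmatrix}.$$

The entries of $b$ are $O(h^2)$, so $\|b\|_2=O(h)$. Each entry of $d$ is one third of the sum of the neighbouring boundary values, so $\|d\|_2\ge ch^{-1/2}$ with $c>0$. Also $\|MK^{-1}\|_2=O(1)$, since $\|M\|_2=O(h^2)$ and $\|K^{-1}\|_2=O(h^{-2})$. The first GMRES iterate $x^{(1)}$ therefore satisfies

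$$\frac{\|g-\mathcal A_\beta x^{(1)}\|_2}{\|g\|_2}\le2\beta+Ch^{3/2},$$

with $C$ independent of $h$ and $\beta$.

For $\beta\le10^{-7}$ and all small $h$, the test is thus passed after one step. But $x^{(1)}$ is a multiple of $\mathcal P_{MS}^{-1}g$, so its state is zero at every interior node. This agrees with Table 1 of [11], where for $\beta\le10^{-7}$ the counts fall from 12 at $h=2^{-4}$ to 2 at $h=2^{-7}$. For the general danger of judging convergence in an unsuitable norm, see Wathen [17].

## 5 Conclusion

In the scaled residual norm (2), no $\beta$-free preconditioner for Poisson control is robust. Neither is any preconditioner whose inverse is a combination of a bounded number of $\beta$-free matrices with $\beta$-dependent weights. For a fixed tolerance $\varepsilon\le1/20$, homogeneous boundary data and sufficiently fine meshes, the best $\beta$-free preconditioner needs $\Theta\big(\sqrt{\log(1/\beta_0)}\big)$ GMRES iterations as $\beta_0\to0$. On arbitrary meshes and for arbitrary right-hand sides we proved a logarithmic upper bound, and we do not know whether the square-root order can be reached there.

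The lower bound holds however expensive the preconditioner is. The upper bounds hold in exact arithmetic, use the eigenvectors of $M^{-1}K$ and rely on widely separated scales. How much of the gain survives rounding errors or inexact inner solves remains open.
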